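# Robust Transformation Synchronization in Nearly Linear Time at the Optimal Spectral Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Aligning a collection of scans requires recovering absolute poses from pairwise estimates, some of which are arbitrarily wrong. Reweighted spectral methods are attractive because their iterations are cheap. However, the exact recovery condition of Huang et al. for such a method admits few outliers on well-connected graphs and none on long ones. We introduce a reweighting scheme that works on every connected graph, needs no initialization, and runs in time nearly linear in the number of edges. It recovers rotations and rigid transformations exactly whenever the Laplacian of the incorrect edges is at most $(1-\epsilon)/2$ times the Laplacian of the graph. The constant $1/2$ is optimal. When the remaining measurements are noisy, the error of each rotation is within a factor $O(\epsilon^{-1/2})$ of the best possible. The scheme alternates between a synchronization layer built on connection Laplacian solves and a weighting module that reads the scale of each edge from the current estimate.

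## 1. Introduction

Transformation synchronization estimates one pose per scan from relative poses measured along the edges of a graph $\mathcal G$. Pairwise matching often fails, and its failures can be consistent with each other. It is therefore natural to let an adversary choose both the incorrect edges and their values.

Huang, Liang, Zhou, Xie, Guibas and Huang [1] study a procedure that alternates between spectral synchronization and reweighting. Their exact recovery result [1, Section C.7] states that a truncated version returns the true rotations if

$$\|L_{\mathcal G}^+\|_{1,\infty}\; d_{\max}(\mathcal E_{bad})\le \tfrac1{16}. \tag{1}$$

Here $L_{\mathcal G}$ is the graph Laplacian, $\|\cdot\|_{1,\infty}$ is the largest absolute row sum, and $d_{\max}(\mathcal E_{bad})$ is the largest number of incorrect edges at a vertex. This condition compares a local count with a global measure of connectivity. On a long sequence of scans it fails as soon as one edge is wrong. Later guarantees for rotations use short cycles [3, 4] or an initial estimate [5].

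In this paper, we replace (1) by

$$L_{bad}\preceq \frac{1-\epsilon}{2}\,L_{\mathcal G},\qquad 0<\epsilon\le 1, \tag{2}$$

where $L_{bad}$ is the Laplacian of the incorrect edges. Condition (1) implies (2) with $\epsilon=3/4$, and recovery can be impossible at $\epsilon=0$.

Our main result is that, for every fixed dimension and every fixed $\epsilon>0$, **exact recovery under (2) takes nearly linear time on every graph** (Proposition 3). The running time does not depend on the spectral gap, the diameter or the girth, and it is polylogarithmic in the size of the smallest corruption. The same algorithm is stable under noise (Proposition 2). We know of no earlier nearly linear time guarantee for rotations under (2), even with $1/2$ replaced by a small constant.

## 2. Related Works

Recovery guarantees for rotations divide according to the corruption model. Wang and Singer [6] and Liu, Li and So [7] treat random outliers. For adversarial outliers, the work closest to ours besides [1] and its translation counterpart [2] is that of Lerman and Shi [3] and of Maunu and Lerman [5]. The guarantee in [3] bounds the fraction of corrupted triangles through each edge, and [4] extends the method to longer cycles. Depth descent [5] tolerates a per-vertex outlier fraction below $1/(d(d-1)+2)$ in $SO(d)$. It assumes a well-connected graph and an initialization near the truth.

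For finite groups, semidefinite relaxations have deterministic exactness conditions [8, 9, 10]. In particular, for the group $\{\pm1\}$, condition (2) yields the standard dual certificate [8]. Fast first-order solvers for such relaxations [11] have a cost polynomial in the inverse accuracy, with accuracy measured against the total edge weight. This does not resolve individual edges in nearly linear time.

Our approach borrows several ideas from optimization. Sketched matrix multiplicative weights go back to Arora and Kale [12], and matrix-power potentials were used by Allen-Zhu, Liao and Orecchia [13]. Multiplicative step restrictions come from width-independent solvers, and our inequality (15) is a variant of the extended Lieb–Thirring inequality of Allen-Zhu, Lee and Orecchia [14]. Zhu, Jiao and Steinhardt [15] reach breakdown point $1/2$ in robust estimation by following directions that correlate with the error without being gradients. Our weights have the classical Cauchy form, and the matrix (7) has the form of the usual dual certificate [16]. Linear systems are solved with the algorithm of Kyng et al. [17].

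## 3. Problem Statement and Approach Overview

### 3.1. Problem Statement

Let $\mathcal G=(\{1,\dots,n\},\mathcal E)$ be a connected graph with $m\ge1$ edges. Each edge $e=(i,j)$ has a fixed orientation and a weight $a_e\ge1$. All Laplacians use these weights, and $a_{tot}=\sum_e a_e$.

The unknowns are $R_1^\star,\dots,R_n^\star\in O(d)$, which includes the case of rotations. Each edge carries a measurement $R_e\in O(d)$ of $R_e^\star=R_i^\star R_j^{\star\top}$. The measurements on an unknown set $\mathcal E_{bad}$ satisfying (2) are arbitrary. The noise on the other edges is

$$\nu=\sum_{e\notin\mathcal E_{bad}}a_e\|R_e-R_e^\star\|_F^2 .$$

The dimension $d$ is fixed, and $\epsilon$ is given. We count operations on real numbers, with square roots, sines, cosines and $d\times d$ singular value decompositions at unit cost. We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $\operatorname{sym}A=(A+A^\top)/2$. The notation $\pm A\preceq B$ means $-B\preceq A\preceq B$.

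### 3.2. Approach Overview

We represent estimates by elements of

$$\mathcal X=\{X\in\mathbb R^{nd\times nd}:X\succeq0,\ X_{ii}=I_d\}.$$

The ground truth $X^\star$ has blocks $R_i^\star R_j^{\star\top}$. Each block $x_e=X_{ij}$ of an estimate is a *contraction*, that is, $\|x_e\|\le1$. For contractions $x$ and $g$, define

$$v(x)=d-\|x\|_F^2,\qquad q(x,g)=2d-2\langle x,g\rangle=\|x-g\|_F^2+v(x)+v(g).$$

If $x$ is the mean of a random rotation, then $v(x)$ is its variance. We measure progress by the affine function

$$\operatorname{err}(X)=\sum_e a_e\,q(x_e,R_e^\star).$$

The algorithm runs in epochs, each of which halves an upper bound $\Delta$ on this error. Within an epoch, the weighting module turns the current estimate into a matrix whose inner product with $X^\star$ is negative in proportion to the current error. The synchronization layer chooses the estimates so that a regularized sum of these matrices stays positive definite. The two facts are compatible only if the average error is small.

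## 4. Approach

Section 4.1 describes the synchronization layer and Section 4.2 the weighting module. Section 4.3 combines them. All proofs are in the appendix.

For $e=(i,j)$ and a contraction $g$, let $I_e$ and $L_e(g)$ be the positive semidefinite matrices with quadratic forms

$$z^\top I_ez=\|z_i\|^2+\|z_j\|^2,\qquad z^\top L_e(g)z=\|z_i\|^2+\|z_j\|^2-2z_i^\top gz_j .$$

For $X\in\mathcal X$ we have $\langle I_e,X\rangle=2d$ and $\langle L_e(g),X\rangle=q(x_e,g)$.

### 4.1. Synchronization Layer

The layer receives two sparse positive definite matrices $N$ and $A$. For an odd integer $k$, define

$$\Phi(N,A)=\operatorname{tr}\big[(NA^{-1})^k\big],\qquad Z(N,A)=A^{-1}(NA^{-1})^k .$$

The matrix $Z$ emphasizes the directions in which $A$ is small relative to $N$. It plays the role of the bottom eigenvectors in [1].

**Sketching.** We never form $Z$. We compute a low-rank $\tilde Z\succeq0$ such that

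$$(1-\delta)Z\preceq\tilde Z\preceq(1+\delta)Z\quad\text{on the }2d\times2d\text{ principal submatrix of every edge.} \tag{3}$$

**Normalization.** Given $Y\succeq0$ with all $Y_{ii}\succeq I_d$, define $X=\mathcal N(Y)$ by the Sylvester equations

$$Y_{ii}X_{ij}+X_{ij}Y_{jj}=2Y_{ij}. \tag{4}$$

Lemma 3 shows that $X\in\mathcal X$. Each block is computed separately, so we store only the edge blocks and the blocks $X_{i1}$.

### 4.2. Weighting Module

For an edge with current block $x$, set

$$w=\frac{v(x)}{v(x)+\|x-R_e\|_F^2}, \tag{5}$$

with $w=1$ if $x=R_e$. Thus a measurement is discounted when its residual is large compared with the variance of the estimate on that edge. With

$$C=2wR_e-x, \tag{6}$$

the module outputs the matrix supported on the block rows and columns $i,j$ given by

$$S_e(x)=\begin{pmatrix}\operatorname{sym}(Cx^\top)&-C\\-C^\top&\operatorname{sym}(C^\top x)\end{pmatrix}. \tag{7}$$

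This choice explains the threshold $1/2$. By Lemma 2, $\langle S_e(x),X^\star\rangle$ equals $-q(x,R_e^\star)$ on an exact edge and is at most $+q(x,R_e^\star)$ on any edge. Under (2), the incorrect edges carry less than half of the total error.

### 4.3. Recurrent Procedure

An epoch starts from an estimate $X^\circ$ and a bound $\Delta\le 2d\,a_{tot}$. Its parameters are

$$\theta=\frac{\epsilon}{80d},\quad \Lambda=\frac{16}{\theta},\quad \delta=\frac{\theta}{1000},\quad \eta=\frac{\theta}{2000k\Lambda},\quad \sigma=\frac{\Delta}{2d\,a_{tot}},\quad \rho=\frac{832k}{\epsilon^2},$$

$$J=\Big\lceil\frac2\eta\ln\frac{4d}{\eta\sigma}\Big\rceil,\quad T=\Big\lceil\Big(\frac{480J\rho\Lambda}{\epsilon}\Big)^2\Big\rceil,\quad \tau=\frac{\epsilon T}{32},\quad \zeta=\frac{\rho\tau\Delta}{\Lambda^k}.$$

Here $k$ is the least odd positive integer with $2^k\ge2(T+1)nd$. It exists because $T$ grows polynomially in $k$. Both $k$ and $T$ are polynomial in $1/\epsilon$ and $\log(n/\sigma)$.

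> **Algorithm 1: One epoch.**
>
> Set $P=\sum_ea_e\big(L_e(x_e^\circ)+\sigma I_e\big)$, $\;N_0=A_0=\tau P$, and $b_{0,e}=\sigma$.
>
> For $t=0,\dots,T-1$:
>
> 1. Compute a sketch $\tilde Z_t$ of $Z_t=Z(N_t,A_t)$, and set $X_t=\mathcal N(\zeta\tilde Z_t+X^\circ)$.
> 2. For each edge, set
> $$q_{t,e}=q(x_{t,e},x_e^\circ),\quad \lambda_{t,e}=\min\{1,\eta b_{t,e}/q_{t,e}\},\quad b_{t+1,e}=b_{t,e}+\lambda_{t,e}q_{t,e},$$
> with $\lambda_{t,e}=1$ if $q_{t,e}=0$.
> 3. Set
> $$S_t=\sum_e\lambda_{t,e}a_eS_e(x_{t,e}),\qquad F_t=\sum_e\lambda_{t,e}a_e\big(L_e(x_e^\circ)+q_{t,e}I_e\big).$$
> 4. Set $N_{t+1}=N_t+F_t$ and $A_{t+1}=A_t+\theta F_t+S_t$.
>
> Return $\frac1T\sum_tX_t$.

The factors $\lambda_{t,e}$ shorten the step on edges whose estimate moves abruptly. This keeps every update small relative to $N_t$, regardless of the spectral gap.

**Proposition 1.** *Assume (2), $X^\circ\in\mathcal X$, and $\max\{\operatorname{err}(X^\circ),8\nu/\epsilon\}\le\Delta\le2d\,a_{tot}$. As long as the sketches satisfy (3), we have $N_t/\Lambda\preceq A_t\preceq6N_t$. If all of them do, then the output lies in $\mathcal X$ and has error at most $\Delta/2$.*

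The full algorithm starts from $X^\circ=I_{nd}$ and $\Delta=2d\,a_{tot}$. It runs an epoch and halves $\Delta$ until $\Delta$ is at most a target $\Delta_\star$.

## 5. Recovery Results

### 5.1. Robust and Exact Recovery

Let $r_i$ be the effective resistance between vertices $i$ and $1$ in $\mathcal G$.

**Proposition 2 (Robust recovery).** *Assume (2). Let $0<p<1/2$, and let $\Delta_\star>0$ satisfy $\Delta_\star\ge8\nu/\epsilon$. With probability at least $1-p$, and using*

$$m\cdot\operatorname{poly}\Big(\frac1\epsilon,\ \log\frac{a_{tot}(2+1/\Delta_\star)}{p}\Big)$$

*operations, the algorithm computes matrices $x_e$ and $\hat R_i\in O(d)$ such that*

$$\sum_ea_e\|x_e-R_e^\star\|_F^2\le\Delta_\star,\qquad \|\hat R_i-R_i^\star R_1^{\star\top}\|_F\le2\sqrt{r_i\Delta_\star}\quad\text{for all }i.$$

*If the ground truth lies in $SO(d)$, the $\hat R_i$ can be taken in $SO(d)$.*

In the rigid case, each vertex also has a translation $\boldsymbol t_i^\star\in\mathbb R^d$. Each edge then carries a measurement $\boldsymbol t_e$ of $\boldsymbol t_e^\star=\boldsymbol t_i^\star-R_e^\star\boldsymbol t_j^\star$, which is arbitrary on $\mathcal E_{bad}$.

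**Proposition 3 (Exact recovery).** *Assume (2), and let the measurements outside $\mathcal E_{bad}$ be exact. Let $\beta\in(0,1]$ be a given lower bound on the nonzero values of $\|R_e-R_e^\star\|_F$. With probability at least $1-p$, all incorrect rotations are identified and all $R_i^\star R_1^{\star\top}$ are computed exactly in*

$$m\cdot\operatorname{poly}\Big(\frac1\epsilon,\ \log\frac{a_{tot}}{\beta p}\Big)$$

*operations. If $\beta$ also bounds the nonzero values of $\|\boldsymbol t_e-\boldsymbol t_e^\star\|$ from below, then the rigid poses are recovered exactly, up to a global rigid motion. In that case the argument of the logarithm is multiplied by $1+\max_e\|\boldsymbol t_e\|$.*

The threshold and the noise bound are both tight.

**Proposition 4.** *Let $d\ge2$.*

*(a) On the unweighted complete graph with $4\mid n$, there are noiseless measurements that fit two inequivalent ground truths. Each has $d_{\max}(\mathcal E_{bad})=n/4$ and $L_{bad}\preceq\frac12L_{\mathcal G}$.*

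*(b) On any graph, fix $i$ and $\nu_0\le2/r_i$. Every estimate of $R_i^\star R_1^{\star\top}$ has worst-case error at least $\sqrt{r_i\nu_0/8}$ over instances with no outliers and $\nu\le\nu_0$.*

With $\Delta_\star=8\nu_0/\epsilon$, Proposition 2 is within a factor $16/\sqrt\epsilon$ of the bound in (b).

### 5.2. Analysis of Results

The graphs in this section are unweighted, and $\Pi=I_n-\frac1n\mathbf 1\mathbf 1^\top$.

**Comparison with condition (1).** We have $L_{bad}\preceq2d_{\max}(\mathcal E_{bad})\Pi$ and $\Pi\preceq\|L_{\mathcal G}^+\|L_{\mathcal G}$. Also, $\|L_{\mathcal G}^+\|\le\|L_{\mathcal G}^+\|_{1,\infty}$. Hence (2) holds whenever

$$\|L_{\mathcal G}^+\|_{1,\infty}\,d_{\max}(\mathcal E_{bad})\le\frac{1-\epsilon}{4}.$$

So every instance covered by (1) is covered by Proposition 3, and $1/16$ can be replaced by any constant below $1/4$.

**Complete graphs.** Condition (1) allows about $n/32$ incorrect edges per vertex. Depth descent [5] allows a fraction below $1/8$ in $SO(3)$, given an initialization. Proposition 3 allows $(1-\epsilon)n/4$ incorrect edges per vertex in every fixed dimension and without initialization. By Proposition 4(a), this is optimal.

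**Long graphs.** Take $h\ge2$ layers of $s\ge2$ vertices each, and join consecutive layers completely. Suppose that each vertex has at most $(1-\epsilon)s/4$ incorrect edges to each neighboring layer. The graph $K_{s,s}$ has spectral gap $s$, so (2) holds for each pair of consecutive layers. By summation, it holds for the whole graph.

Vectors that are constant on layers show that the spectral gap of the whole graph is at most $\pi^2s/h^2$. Thus (1) allows no incorrect edge once $h\ge\sqrt s$. This graph also has no triangles, so the guarantee of [3] does not apply.

## 6. Conclusions

We have shown that reweighting reaches the optimal spectral threshold for adversarial synchronization in nearly linear time on every graph. The result is asymptotic: the constants and the powers of $1/\epsilon$ in Algorithm 1 are very large, and we report no experiments. The threshold is optimal as a universal constant, and particular instances that violate (2) may still be recoverable. It would be useful to know whether the weight (5), or a learned variant of it, keeps the guarantee with practical step sizes.

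## A. Overview

Section B.1 states five key lemmas. Sections B.2–B.5 derive the four propositions from them, and Section B.6 proves the lemmas.

## B. Proofs of Propositions

### B.1. Key Lemmas

**Lemma 1 (Distances).** *(a) On contractions, $\sqrt q$ satisfies the triangle inequality, and*

$$L_e(x)\preceq2L_e(g)+2q(x,g)I_e.$$

*(b) For $X\in\mathcal X$, there are matrices $U_i$ with $q(X_{ij},X_{ij}^\star)=\|U_i-U_j\|_F^2$ for all $i,j$. Consequently, (2) implies*

$$\sum_{e\in\mathcal E_{bad}}a_eq(x_e,R_e^\star)\le\tfrac{1-\epsilon}2\operatorname{err}(X).$$

**Lemma 2 (Weighting module).** *Let $x,g$ be contractions, let $w$ be given by (5), and let $X'\in\mathcal X$. Then:*

*(a) $w\,q(R_e,g)\le q(x,g)$;*

*(b) $\langle S_e(x),X'\rangle=2w\,q(R_e,x_e')-q(x,x_e')$;*

*(c) $\pm S_e(x)\preceq5\big(L_e(g)+q(x,g)I_e\big)$.*

**Lemma 3 (Normalization).** *Let $Y\succeq0$ have all $Y_{ii}\succeq I_d$, and let $X=\mathcal N(Y)$. Then $X\in\mathcal X$. For every edge $e$ and contraction $g$,*

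$$\langle S_e(x_e),Y\rangle=0,\qquad q(x_e,g)\le\langle L_e(g),Y\rangle.$$

**Lemma 4 (One update).** *Suppose that*

$$0\prec A\preceq6N,\quad \Phi(N,A)\le\Lambda^k,\quad 0\preceq F\preceq\eta N,\quad \pm S\preceq5F,\quad 0\preceq P\preceq N/\tau.$$

*Put $N'=N+F$, $A'=A+\theta F+S$, $Z=Z(N,A)$, $Z'=Z(N',A')$ and $\phi=\langle F,Z\rangle$. Then $0\prec A'\preceq6N'$, and:*

*(a) $\Phi(N',A')\le\Phi(N,A)-k\langle S,Z\rangle-0.255\,k\theta\phi+nd(\Lambda/2)^k$;*

*(b) if $\pm H\preceq P$, then $|\langle H,Z'-Z\rangle|\le\frac{5\Lambda}{2\tau}\sqrt{k\theta\phi\Lambda^k}$.*

**Lemma 5 (Sketching).** *Suppose that $N_t/\Lambda\preceq A_t\preceq6N_t$. In $m\cdot\operatorname{poly}(1/\epsilon,\log(a_{tot}/(\sigma p')))$ operations, one can compute a matrix $\tilde z$ such that $\tilde Z_t=\tilde z\tilde z^\top$ satisfies (3) with probability at least $1-p'$.*

### B.2. Proof of Proposition 1

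Write

$$y_{t,e}=q(x_{t,e},R_e^\star),\qquad y_e^\circ=q(x_e^\circ,R_e^\star),\qquad \kappa_t=\sum_e(1-\lambda_{t,e})a_ey_{t,e}.$$

The quantity $\kappa_t$ is the part of the error that is ignored because steps are shortened. Also put $\Phi_t=\Phi(N_t,A_t)$ and $\phi_t=\langle F_t,Z_t\rangle$.

**Size of the updates.** Lemma 2(c) gives $\pm S_t\preceq5F_t$. Since $\tau\ge1/\eta$ and $\lambda_{t,e}q_{t,e}\le\eta b_{t,e}$,

$$F_t\preceq\sum_ea_e\big(L_e(x_e^\circ)+\eta b_{t,e}I_e\big)\preceq\eta\sum_ea_e\big(\tau L_e(x_e^\circ)+b_{t,e}I_e\big)\preceq\eta N_t .$$

Moreover, $P\preceq N_t/\tau$.

If $\lambda_{t,e}<1$, then $\eta b_{t,e}<q_{t,e}\le4d$ and $b_{t+1,e}=(1+\eta)b_{t,e}$. The sequence $b_{t,e}$ is nondecreasing and starts at $\sigma$. Hence each edge has $\lambda_{t,e}<1$ for at most $J$ values of $t$.

**Testing against $X^\star$ and $X^\circ$.** By Lemma 2(a,b), $\langle S_e(x_{t,e}),X^\star\rangle$ is at most $y_{t,e}$. It is also at most $2\|R_e-R_e^\star\|_F^2-y_{t,e}$. Use the first bound on $\mathcal E_{bad}$ and the second elsewhere. Lemma 1(b) then gives

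$$\langle S_t,X^\star\rangle\le2\nu-\epsilon\operatorname{err}(X_t)+\kappa_t. \tag{8}$$

Next, fix an edge and drop the indices. The triangle inequality and Lemma 2(a) give

$$w\big(q(R,x^\circ)-q(R,R^\star)\big)\le2\sqrt{yy^\circ}+y^\circ,\qquad y-q(x,x^\circ)\le2\sqrt{yy^\circ}.$$

By Lemma 2(b),

$$\langle S_e(x),X^\circ-X^\star\rangle\le6\sqrt{yy^\circ}+2y^\circ\le\epsilon y+11y^\circ/\epsilon.$$

We sum with weights $\lambda_{t,e}a_e$ and add (8). Since $2\nu\le\epsilon\Delta/4$,

$$\langle S_t,X^\circ\rangle\le12\Delta/\epsilon+\kappa_t. \tag{9}$$

**The potential stays bounded.** We prove by induction on $t\le T$ that

$$0\prec A_t\preceq6N_t,\qquad \Phi_t+\frac{k\theta}4\sum_{s<t}\phi_s\le\Lambda^k. \tag{10}$$

This implies $N_t\preceq\Lambda A_t$. It holds at $t=0$ because $\Phi_0=nd$. Assume it for all indices up to some $t<T$. Then Lemma 4 applies to the updates $0,\dots,t$.

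We first bound the ignored error. Put $\pi_{s,e}=a_e\langle L_e(x_e^\circ),Z_s\rangle$. Apply Lemma 4(b) to $H=\sum_e\pm a_eL_e(x_e^\circ)$, with the signs of $\pi_{s+1,e}-\pi_{s,e}$. By Cauchy–Schwarz and (10),

$$\sum_{s<t}\sum_e|\pi_{s+1,e}-\pi_{s,e}|\le\frac{5\Lambda}{2\tau}\sqrt{T\Lambda^k\sum_{s<t}k\theta\phi_s}\le\frac{5\Lambda^{k+1}\sqrt T}{\tau}.$$

Also, $\sum_e\pi_{0,e}\le\langle P,Z_0\rangle=nd/\tau\le\Lambda^k/\tau$. Therefore

$$\sum_e\max_{s\le t}\pi_{s,e}\le6\Lambda^{k+1}\sqrt T/\tau .$$

Note that $q(x_e^\circ,x_e^\circ)=2v(x_e^\circ)\le2y_e^\circ$. Lemma 3 and (3) thus give $a_eq_{s,e}\le2\zeta\pi_{s,e}+2a_ey_e^\circ$. Since $y_{s,e}\le2q_{s,e}+2y_e^\circ$, we obtain

$$a_ey_{s,e}\le4\zeta\pi_{s,e}+6a_ey_e^\circ.$$

Each edge contributes to at most $J$ of the $\kappa_s$, so

$$\sum_{s\le t}\kappa_s\le J\big(24\rho\Lambda\sqrt T+6\big)\Delta\le30J\rho\Lambda\sqrt T\,\Delta\le\frac{\epsilon T\Delta}{16}. \tag{11}$$

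We now bound the potential. If $\pm U\preceq U'$ and $\pm V\preceq V'$, then $|\langle U,V\rangle|\le\langle U',V'\rangle$. To see this, expand $\langle U'+U,V'\pm V\rangle+\langle U'-U,V'\mp V\rangle\ge0$. Applying this fact on each edge, with (3) and Lemma 2(c), gives

$$|\langle S_s,\tilde Z_s-Z_s\rangle|\le5\delta\phi_s=0.005\,\theta\phi_s.$$

The identity in Lemma 3 holds edge by edge, so $\langle S_s,\zeta\tilde Z_s+X^\circ\rangle=0$. Lemma 4(a) therefore yields

$$\Phi_{s+1}+\frac{k\theta}4\phi_s\le\Phi_s+\frac k\zeta\langle S_s,X^\circ\rangle+nd(\Lambda/2)^k .$$

Sum over $s\le t$, and use (9) and (11):

$$\Phi_{t+1}+\frac{k\theta}4\sum_{s\le t}\phi_s\le(T+1)nd(\Lambda/2)^k+\frac k\zeta\cdot\frac{13T\Delta}\epsilon .$$

The first term is at most $\Lambda^k/2$ by the choice of $k$. The second equals $416k\Lambda^k/(\rho\epsilon^2)=\Lambda^k/2$. This proves (10) at $t+1$, using only the sketches $0,\dots,t$.

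**The error is halved.** We have $\langle P,X^\star\rangle=\operatorname{err}(X^\circ)+\Delta\le2\Delta$. Since $q_{t,e}\le2y_{t,e}+2y_e^\circ$, we also have

$$\theta\langle F_t,X^\star\rangle\le\theta\big(4d\operatorname{err}(X_t)+5d\Delta\big)=\frac\epsilon{20}\operatorname{err}(X_t)+\frac{\epsilon\Delta}{16}.$$

Combining these bounds with (8), (11) and $A_T\succ0$,

$$0\le\langle A_T,X^\star\rangle\le\epsilon T\Delta\Big(\frac1{16}+\frac1{16}+\frac14+\frac1{16}\Big)-\frac{19\epsilon}{20}\sum_{t<T}\operatorname{err}(X_t).$$

The average of the errors is thus at most $\frac{20}{19}\cdot\frac7{16}\Delta<\Delta/2$. Since $\mathcal X$ is convex and $\operatorname{err}$ is affine, the proposition follows. ∎

### B.3. Robust Recovery of Rotations

**Proof of Proposition 2.** The initial estimate has error exactly $2d\,a_{tot}$. Every epoch that is run has $\Delta>\Delta_\star\ge8\nu/\epsilon$, so Proposition 1 applies to it.

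The number of epochs is logarithmic in $a_{tot}(2+1/\Delta_\star)$, and $\sigma\ge\Delta_\star/(2d\,a_{tot})$ throughout. Each iteration costs one call to Lemma 5 and polylogarithmic work per stored block. Take $p'$ equal to $p$ divided by the total number of iterations. Lemma 5 applies conditionally on the success of the earlier sketches, so a union bound gives the stated probability and running time.

The final $X$ has $\operatorname{err}(X)\le\Delta_\star$, which implies the first bound. Apply the variational definition of effective resistance to each entry of the matrices $U_i$ of Lemma 1(b):

$$\|X_{i1}-X_{i1}^\star\|_F^2\le\|U_i-U_1\|_F^2\le r_i\operatorname{err}(X).$$

Let $\hat R_i$ be a nearest point to $X_{i1}$ in $O(d)$, or in $SO(d)$ if the truth lies there. This projection at most doubles the distance to $X_{i1}^\star$. ∎

### B.4. Exact Recovery of Rotations and Translations

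**Proof of Proposition 3.** Apply Proposition 2 with $\nu=0$ and $\Delta_\star=\beta^2/9$. As $a_e\ge1$, every edge has $\|x_e-R_e^\star\|_F\le\beta/3$. Hence $R_e$ is correct if and only if $\|x_e-R_e\|_F<\beta/2$.

By (2), the Laplacian of the edges outside $\mathcal E_{bad}$ is at least $\frac12L_{\mathcal G}$, so these edges form a connected spanning subgraph. Multiplying correct measurements along a spanning tree gives the rotations exactly.

For translations, choose the global frame so that the first pose is the identity. The $R_i^\star$ are then known. For $e=(i,j)$, put $\boldsymbol u_e=R_i^{\star\top}\boldsymbol t_e$ and $\boldsymbol p_i=R_i^{\star\top}\boldsymbol t_i^\star$. Then

$$\|\boldsymbol u_e-(\boldsymbol p_i-\boldsymbol p_j)\|=\|\boldsymbol t_e-\boldsymbol t_e^\star\|.$$

Any two vertices are joined by a path of exact edges. This norm is therefore at most $D=1+n\max_e\|\boldsymbol t_e\|$.

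Let $\psi(\boldsymbol u)\in SO(2d)$ be block diagonal, with planar rotations through the angles $u_1/D,\dots,u_d/D$. The map $\psi$ is a homomorphism. A planar rotation through an angle $\varphi$ is at Frobenius distance $2\sqrt2|\sin(\varphi/2)|$ from the identity, which is at least $|\varphi|$ when $|\varphi|\le1$.

Thus the $\psi(\boldsymbol u_e)$ are measurements for the ground truth $\psi(\boldsymbol p_i)$. They are exact where $\boldsymbol t_e$ is correct, and they are wrong by at least $\beta/D$ elsewhere. Their incorrect set is contained in $\mathcal E_{bad}$, so it satisfies (2). The first part of the proof, in dimension $2d$, identifies the correct translations. Summing the $\boldsymbol u_e$ along a spanning tree of correct edges gives every $\boldsymbol p_i$, and hence every $\boldsymbol t_i^\star$. Each of the two stages is run with failure probability $p/2$. ∎

### B.5. Proof of Proposition 4

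(a) Split the vertices into equal parts $V_1,\dots,V_4$, and fix a rotation $Q\ne I$. Orient the edges between $V_1\cup V_2$ and $V_3\cup V_4$ away from $V_1\cup V_2$. Report $Q$ on $(V_1\times V_3)\cup(V_2\times V_4)$ and $I$ on all other edges.

If every pose is $I$, the incorrect edges are those reporting $Q$. If the poses are $Q$ on $V_1\cup V_2$ and $I$ elsewhere, the incorrect edges are $(V_1\times V_4)\cup(V_2\times V_3)$. Both sets have degree $n/4$, so both Laplacians are at most $\frac n2\Pi=\frac12L_{\mathcal G}$.

(b) Scale the electrical potential between $i$ and $1$ to obtain $\varphi\in\mathbb R^n$ with $\varphi^\top L_{\mathcal G}\varphi=\nu_0/2$ and $\varphi_i-\varphi_1=\sqrt{r_i\nu_0/2}\le1$. Report $I$ on every edge. These measurements fit the constant ground truth with no noise. They also fit the rotations through the angles $\varphi_j$ in a fixed plane, with noise at most $2\varphi^\top L_{\mathcal G}\varphi=\nu_0$. The two values of $R_i^\star R_1^{\star\top}$ differ by at least $\sqrt{r_i\nu_0/2}$, so any estimate misses one of them by at least half of this. ∎

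### B.6. Proofs of Key Lemmas

#### B.6.1. Proof of Lemma 1

(a) For three contractions $x,g,h$, the values of $\sqrt q$ are the Euclidean distances between

$$(x,\sqrt{v(x)},0,0),\qquad(g,0,\sqrt{v(g)},0),\qquad(h,0,0,\sqrt{v(h)}).$$

This gives the triangle inequality. Next,

$$z^\top L_e(x)z=\|z_i-xz_j\|^2+z_j^\top(I-x^\top x)z_j .$$

The matrix $I-x^\top x$ is positive semidefinite with trace $v(x)$. The right side is therefore at most

$$2\|z_i-gz_j\|^2+\big(2\|x-g\|_F^2+v(x)\big)\|z_j\|^2\le z^\top\big(2L_e(g)+2q(x,g)I_e\big)z .$$

(b) Factor $X_{ij}=V_iV_j^\top$ and put $U_i=R_i^{\star\top}V_i$. Then $\|U_i\|_F^2=d$ and $\langle U_i,U_j\rangle=\langle X_{ij},X_{ij}^\star\rangle$, which gives the identity. For the inequality, apply (2) to each entry of the $U_i$ and sum. ∎

#### B.6.2. Proof of Lemma 2

Write $R=R_e$ and $v=v(x)$. In all cases, $0\le w\le1$ and $w\,q(x,R)=v$.

(a) If $v=0$, then either $w=0$ or $x=R$, and the claim is immediate. Otherwise, Cauchy–Schwarz gives

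$$\|R-g\|_F^2\le\big(\|R-x\|_F+\|x-g\|_F\big)^2\le\Big(\frac{\|R-x\|_F^2}{v}+1\Big)\big(v+\|x-g\|_F^2\big).$$

The first factor on the right is $1/w$. Multiply by $w$, and add $w\,v(g)\le v(g)$.

(b) Since $X'$ has identity diagonal blocks,

$$\langle S_e(x),X'\rangle=2\langle C,x-x_e'\rangle=2w\big(q(R,x_e')-q(R,x)\big)-q(x,x_e')+q(x,x).$$

Now use $2w\,q(R,x)=2v=q(x,x)$.

(c) Comparing blocks gives $S_e(x)=2wL_e(R)-L_e(x)-D$. Here $D$ is block diagonal, with blocks

$$2w\big(I-\operatorname{sym}(Rx^\top)\big)-(I-xx^\top),\qquad 2w\big(I-\operatorname{sym}(R^\top x)\big)-(I-x^\top x).$$

Each block is a difference of two positive semidefinite matrices of trace $v$. Put $G=L_e(g)+q(x,g)I_e$. Then $\pm D\preceq vI_e\preceq G$. Lemma 1(a) gives $L_e(x)\preceq2G$, and together with part (a) it gives $wL_e(R)\preceq2G$. Hence $-3G\preceq S_e(x)\preceq5G$. ∎

#### B.6.3. Proof of Lemma 3

Let $D$ be the block diagonal part of $Y$. The unique solution of (4) is

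$$X=2\int_0^\infty e^{-sD}Ye^{-sD}\,ds\succeq0,$$

and uniqueness gives $X_{ii}=I_d$. With $x=X_{ij}$, equation (4) yields

$$\langle S_e(x),Y\rangle=\langle C,\;Y_{ii}x+xY_{jj}-2Y_{ij}\rangle=0.$$

It also yields

$$\langle L_e(g),Y\rangle=\langle Y_{ii},I-\operatorname{sym}(gx^\top)\rangle+\langle Y_{jj},I-\operatorname{sym}(g^\top x)\rangle .$$

Both matrices on the right of these inner products are positive semidefinite with trace $q(x,g)/2$. Since $Y_{ii},Y_{jj}\succeq I_d$, the sum is at least $q(x,g)$. ∎

#### B.6.4. Proof of Lemma 4

Put $E=\theta F+S$ and $f=2\eta\Lambda=\theta/(1000k)$. For $s\in[0,1]$, let

$$N(s)=N+sF,\qquad A(s)=A+sE,\qquad Z(s)=Z(N(s),A(s)).$$

We have $-5F\preceq E\preceq6F$. The bound on $\Phi$ gives $N\preceq\Lambda A$, and so $F\preceq\frac f2A$. Thus

$$(1-3f)A\preceq A(s)\preceq6N(s),\qquad N(s)\preceq(1+f)N .$$

This proves the first claim.

Write $\bar H=A(s)^{-1/2}HA(s)^{-1/2}$ and $M=\overline{N(s)}$, so that

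$$\langle H,Z(s)\rangle=\operatorname{tr}(\bar HM^k). \tag{12}$$

By Courant–Fischer, each eigenvalue of $M$ is at most $1+5f$ times its value at $s=0$. Since $(1+5f)^k\le2$,

$$\tfrac16I\preceq M\preceq2\Lambda I,\qquad \operatorname{tr}M^k\le2\Lambda^k,\qquad \bar F\preceq\eta M\preceq fI . \tag{13}$$

We need two matrix inequalities. The first is

$$\pm\bar H\preceq\bar H'\preceq hI\quad\Longrightarrow\quad\bar H^2\preceq h\bar H'. \tag{14}$$

It follows by writing $\bar H=\bar H'^{1/2}W\bar H'^{1/2}$ with $W$ symmetric and $\|W\|\le1$. The second states that, for symmetric $U,V$ and $0\le j\le l$,

$$|\operatorname{tr}(UM^jVM^{l-j})|\le\sqrt{\operatorname{tr}(U^2M^l)\operatorname{tr}(V^2M^l)}. \tag{15}$$

In an eigenbasis of $M$ with eigenvalues $\mu_a$, the trace on the left equals

$$\tfrac12\sum_{a,b}U_{ab}V_{ab}\big(\mu_a^j\mu_b^{l-j}+\mu_a^{l-j}\mu_b^j\big).$$

The bracket lies between $0$ and $\mu_a^l+\mu_b^l$, so Cauchy–Schwarz gives (15).

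Differentiating the product that defines $Z(s)$ gives

$$\frac d{ds}\langle H,Z(s)\rangle=-\sum_{j=0}^k\operatorname{tr}(\bar HM^j\bar EM^{k-j})+\sum_{j=0}^{k-1}\operatorname{tr}(\bar HM^j\bar FM^{k-1-j}).$$

Put $\phi(s)=\langle F,Z(s)\rangle$, and suppose that $\pm H\preceq H'$ and $\bar H'\preceq hI$. By (14), $\bar E^2\preceq36f\bar F$ and $\bar F^2\preceq f\bar F$. By (13), $M^{k-1}\preceq6M^k$. So (15) bounds each of the $2k+1$ terms by $6\sqrt{hf\langle H',Z(s)\rangle\phi(s)}$, and

$$\Big|\frac d{ds}\langle H,Z(s)\rangle\Big|\le18k\sqrt{hf\,\langle H',Z(s)\rangle\,\phi(s)}. \tag{16}$$

We apply (16) three times.

- With $H=H'=F$ and $h=f$, it gives $|\phi'(s)|\le18kf\phi(s)$. Hence $\phi/2\le\phi(s)\le2\phi$.
- With $H=S$, $H'=5F$ and $h=5f$, it gives $|\langle S,Z(s)-Z\rangle|\le180kf\phi=0.18\,\theta\phi$.
- With $H'=P$, we may take $h=2\Lambda/\tau$. Also $\langle P,Z(s)\rangle\le\operatorname{tr}(M^{k+1})/\tau\le4\Lambda^{k+1}/\tau$. The derivative is then at most $72k\Lambda\sqrt{f\phi\Lambda^k}/\tau$. Since $72/\sqrt{1000}<5/2$, this proves (b).

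For (a), differentiate the potential:

$$\frac d{ds}\Phi(N(s),A(s))=k\operatorname{tr}(\bar FM^{k-1})-k\theta\phi(s)-k\langle S,Z(s)\rangle .$$

Since $8/\theta=\Lambda/2$, we have $M^{k-1}\preceq\frac\theta8M^k+(\Lambda/2)^{k-1}I$. Moreover, $k\operatorname{tr}\bar F\le kf\,nd\le nd$. The derivative is therefore at most

$$-k\langle S,Z\rangle-\Big(\frac7{16}-0.18\Big)k\theta\phi+nd(\Lambda/2)^k .$$

As $7/16-0.18>0.255$, integrating over $s$ proves (a). ∎

#### B.6.5. Proof of Lemma 5

We use two published results.

- **Solver** [17, Theorem 1.2]. Let $N$ be positive definite, with $O(m)$ nonzero blocks of fixed size and $N_{ii}\succeq\sum_{j\ne i}\|N_{ij}\|I$. A randomized algorithm solves systems in $N$ to relative error $\xi$ in the $N$-norm using $m\operatorname{polylog}(n)\log(1/\xi)$ operations.
- **Covariance estimation** [18, Theorem 5.39]. Consider $K\ge C\delta^{-2}(d+\log(1/p''))$ independent isotropic vectors in $\mathbb R^{2d}$ with sub-Gaussian norm bounded by an absolute constant. For a large enough constant $C$, their empirical second moment is within $\delta/2$ of the identity in spectral norm, with probability at least $1-p''$.

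Drop the index $t$, and let $\ell=\log(a_{tot}/(\sigma p'))$. The matrix $N$ is a nonnegative combination of the $L_e(x_e^\circ)$ and the $I_e$, so the solver applies to it. Factoring the contribution of each edge gives $N=BB^\top$, where $B$ has $O(m)$ nonzero entries.

Let $\Omega$ have $K$ columns of independent uniform signs scaled by $K^{-1/2}$, and put

$$z=(A^{-1}N)^{(k-1)/2}A^{-1}B\,\Omega .$$

Then $\mathbb E\,zz^\top=Z$. Restrict the columns of $\sqrt K z$ to an edge and whiten them. The resulting vectors are isotropic linear images of sign vectors, so their sub-Gaussian norm is bounded by an absolute constant. With $K=O(\delta^{-2}\log(2m/p'))$, the matrix $zz^\top$ satisfies (3) with $\delta/2$ in place of $\delta$, except with probability $p'/2$.

It remains to compute $z$ accurately. If $\|\tilde z-z\|\le\frac\delta{10}\lambda_{\min}(Z)^{1/2}$, then every vector $u$ supported on an edge satisfies

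$$(1-0.4\delta)\sqrt{u^\top Zu}\le\|\tilde z^\top u\|\le(1+0.4\delta)\sqrt{u^\top Zu}.$$

Hence $\tilde z\tilde z^\top$ satisfies (3).

We have $\tau\sigma I\preceq N\preceq O(T)a_{tot}I$, as well as $N/\Lambda\preceq A\preceq6N$ and $Z\succeq6^{-k}A^{-1}$. Thus $\lambda_{\min}(Z)^{-1}$ and the norms of all products in the formula for $z$ are at most $\exp(\operatorname{poly}(1/\epsilon,\ell))$. It therefore suffices to perform each solve with $\log(1/\xi)=\operatorname{poly}(1/\epsilon,\ell)$.

A system in $A$ is solved by $O(\Lambda\log(1/\xi))$ Richardson iterations preconditioned by $N$. Each iteration needs one product with the sparse matrix $A$ and one solve in $N$. Residuals can be checked, so repeating a failed solve reduces the total failure probability of the solver to $p'/2$. There are $K(k+1)/2$ systems in $A$, which gives the stated cost. ∎
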